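\documentclass[onecolumn,conference,10pt]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Fairness Without Generators:\\ Three Axioms for the Power Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lan, Kao, Chiang and Sabharwal derived a family of fairness measures from five axioms and a chosen generator function. We replace their partition formula by an inequality, called betweenness: when the users are split into two groups, overall fairness divided by between-group fairness lies between the absolute fairness values of the groups. For measures of constant sign on strictly positive allocations, we prove that homogeneity, betweenness and nonconstant two-user monotonicity characterize the power family and its limits. No generator, weights, continuity, saturation or symmetry is assumed. For symmetric measures we also drop monotonicity and find all solutions, for any number of resources and with no regularity assumption. Finally, if a symmetric homogeneous measure satisfies betweenness up to a factor $e^{\varepsilon}$ for partitions into any number of groups, then it is within a factor $e^{\varepsilon}$ of an exact solution. This factor is optimal.
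\end{abstract}

\section{Aggregating Fairness}

Suppose we know how fairly a resource is divided between two groups of users, and how fairly each group divides its part. \emph{How much must we assume} about combining these numbers before the fairness measure is determined?

Lan, Kao, Chiang and Sabharwal \cite{LKCS} assume a formula. Writing $w(\bx)$ for the total resource in $\bx$, their partition axiom is
\begin{equation}
f(\bx^1,\bx^2)=f\big(w(\bx^1),w(\bx^2)\big)\cdot g^{-1}\Big(s_1\,g\big(f(\bx^1)\big)+s_2\,g\big(f(\bx^2)\big)\Big).
\label{old}
\end{equation}
Here the generator $g$ is continuous and strictly monotone, and the weights $s_i>0$ sum to one; their construction takes $s_i\propto w(\bx^i)^\rho$. They add axioms of continuity, homogeneity, asymptotic saturation and monotonicity. Their uniqueness theorem concerns a given $g$. For power generators they obtain a family that contains Jain's index, the exponential of entropy and the fairness component of $\alpha$-fair utility, and they ask whether other generators produce anything else. Lan and Chiang \cite{LC} later obtained a unique family from five axioms, again with a generator. In a parallel line of work, Leinster \cite{Leinster} does without the generator, but assumes that the value of the whole is an increasing function of the values of its parts.

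We show that no rule of combination has to be assumed. We keep a single consequence of (\ref{old}): its last factor lies between $f(\bx^1)$ and $f(\bx^2)$. The position of that factor in the interval may depend on the whole allocation in any way. For measures of constant sign on strictly positive allocations, this inequality, homogeneity and nonconstant two-user monotonicity force the power family, including its limits (Theorem~\ref{main}). Thus two of the five axioms can be deleted, and the generator and the weights become conclusions.

Behind this result is a classification of all symmetric, homogeneous solutions of the inequality, for any number of resources (Theorem~\ref{all}). The main difficulty is that an inequality for two groups cannot be iterated as an identity can. It gives no evident bound of the same form for three groups, and in general it does not even make $f$ multiplicative on direct products. We prove that the bound holds for any number of groups unless $f$ depends only on the number of users.

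Section~II states the axioms and the main theorem, and Section~III gives the classification. Section~IV treats users with unequal entitlements, and Section~V treats measures that obey the bound only approximately. Section~VI removes homogeneity. Related theories are discussed in Section~VII, and Section~VIII concludes. All proofs are in the Appendix. Table~\ref{notation} lists the notation.

\begin{table}[h]
\centering
\begin{tabular}{cl}
\hline\hline
{\bf Symbol} & {\bf Meaning}\\ \hline
$n$, $m$ & Numbers of users and of resources\\
$G=(0,\infty)^m$ & Bundles that one user can receive\\
$w(\bx)$, $p_i$ & Total $\sum_i x_i$, and share $x_i/w(\bx)$ of user $i$\\
$f$, $H$ & Fairness measure, and $H=\log|f|$\\
$h$ & Restriction of $H$ to two users\\
$N_\beta$ & Effective number of users, with parameter $\beta$\\
$L$ & Logarithmic function: $L(st)=L(s)+L(t)$\\
\hline\hline
\end{tabular}
\caption{Notation.}\label{notation}
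\end{table}

\section{Axioms}

In this section there is one resource, and an allocation is a vector $\bx\in(0,\infty)^n$ with $n\ge1$. Throughout the paper, a \emph{fairness measure} is a real function on allocations that is either positive everywhere or negative everywhere. Both conventions are suggested by the negative measures of \cite{LKCS}. Those diverge when an entry tends to zero, and for them (\ref{old}) has to be read as a statement about $|f|$.

\begin{enumerate}
\item[{\bf 1)}] \textit{Axiom of Homogeneity.} $f(t\bx)=f(\bx)$ for all $t>0$.

\item[{\bf 2)}] \textit{Axiom of Betweenness.} Let $\bx^1$ be the subvector of $\bx$ on any nonempty proper subset of the users, and let $\bx^2$ be the subvector on the other users. Then
\begin{equation}
\min_{j=1,2}|f(\bx^j)|\ \le\ \frac{f(\bx)}{f\big(w(\bx^1),w(\bx^2)\big)}\ \le\ \max_{j=1,2}|f(\bx^j)|.
\label{between}
\end{equation}

\item[{\bf 3)}] \textit{Axiom of Monotonicity.} The function $\theta\mapsto f(\theta,1-\theta)$ is nondecreasing and not constant on $(0,\frac12]$.
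\end{enumerate}

Axioms~1 and 3 come from \cite{LKCS}, the latter in a weak form. The ratio in Axiom~2 is the part of overall fairness that is attributed to what happens inside the groups. The axiom says that this part cannot exceed the values of both groups or fall short of both. It follows from (\ref{old}) for every choice of generator and weights.

For real $\beta\ne0$, put
\[
N_\beta(\bx)=\Big(\sum_{i=1}^n p_i^{\,1-\beta}\Big)^{1/\beta}.
\]
The limiting cases are $N_0=\prod_i p_i^{-p_i}$, $N_{-\infty}=1/\max_i p_i$ and $N_\infty=1/\min_i p_i$. These are the Hill numbers of order $1-\beta$ \cite{Leinster}. The measure $f_\beta$ of \cite{LKCS} is ${\rm sign}(1-\beta)N_\beta$.

\begin{theorem}\label{main}
(\textit{Existence and uniqueness.}) A fairness measure satisfies Axioms~1--3 if and only if
\begin{equation}
f(\bx)={\rm sign}\big(r(1-\beta)\big)\cdot N_\beta(\bx)^r
\label{family}
\end{equation}
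for some real $r\neq0$ and some $\beta\in[-\infty,\infty]\setminus\{1\}$. The pair $(r,\beta)$ is unique.
\end{theorem}

In particular, $f$ is symmetric and continuous on positive allocations. It also satisfies $|f(\one_n)|=n^r$, which gives the saturation axiom $f(\one_{n+1})/f(\one_n)\to1$. The question about generators now has an answer for all weights at once.

\begin{corollary}\label{generators}
(\textit{Power generators suffice.}) Let $f$ satisfy Axioms~1 and 3. Suppose that $|f|$ satisfies (\ref{old}) for every two-group partition, with a generator and positive weights that may change with the allocation and the partition. Then $f$ has the form (\ref{family}) with $\beta$ finite. Moreover, $|f|$ satisfies (\ref{old}) with $s_i\propto w(\bx^i)^{1-\beta}$ and $g(y)=y^{\beta/r}$, or $g=\log$ when $\beta=0$.
\end{corollary}

Each of the three axioms is needed. The measure $\sum_i\log(1+x_i)/\log(1+w(\bx))$ violates only Axiom~1. The measure $\min_i x_i/\max_i x_i$ violates only Axiom~2, as the groups $(1)$ and $(1,1)$ show. The measure
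\begin{equation}
f(\bx)=n\cdot\exp\big(\tfrac1{10}\sin(2\pi\log_2 n)\big)
\label{periodic}
\end{equation}
violates only Axiom~3. This last example also shows that Axioms~1 and 2 do not imply $f(\one_{kn})=f(\one_k)f(\one_n)$, even together with saturation.

\section{All Symmetric Measures Satisfying Betweenness}

We now drop Axiom~3 and allow $m\ge1$ resources. User $i$ receives a bundle $x_i\in G=(0,\infty)^m$. Operations on bundles are coordinatewise, so $p_i=(p_{i1},\dots,p_{im})$ lists the user's share of each resource. In Axiom~1 we let $t$ range over $G$, since each resource has its own unit. Axiom~2 is unchanged. A measure is \emph{symmetric} if it is invariant under permutations of the users.

It is convenient to work with $H=\log|f|$ and its two-user restriction $h(s,t)=H(s,t)$. A function $L:G\to\R$ is \emph{logarithmic} if $L(st)=L(s)+L(t)$; it need not be continuous.

\begin{definition}
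A function $H$ is \emph{standard} if, for some logarithmic $L$, it has one of the forms
\[
{\rm(a)}\ \ \kappa\log\sum_i e^{L(p_i)},\qquad
{\rm(b)}\ \ \sum_i p_{ik}\,L(p_i),\qquad
{\rm(c)}\ \ \pm\max_i L(p_i),
\]
where $\kappa\ne0$ is real and $k\in\{1,\dots,m\}$ is fixed. It is \emph{regular} if $L$ can be taken to be $L(t)=\sum_l\alpha_l\log t_l$ with real $\alpha_l$.
\end{definition}

\begin{theorem}\label{all}
(\textit{Classification.}) A symmetric fairness measure on $m$ resources satisfies Axioms~1 and 2 if and only if
\begin{enumerate}
\item[(i)] $H$ is standard, or
\item[(ii)] $H(\bx)=\psi(n)$, where $\psi$ is monotone and $\psi(2n)=\psi(n)+\psi(2)$ for all $n\ge1$.
\end{enumerate}
In case (i), if $h$ is bounded on some nonempty open set, then $H$ is regular.
\end{theorem}

The measures in (ii), such as (\ref{periodic}), ignore how the resources are divided. Axiom~3 therefore has a limited role in the classification: it excludes (ii), excludes the irregular standard functions, and fixes the sign. With several resources, the regular measures of type (a) are $|f|=\big(\sum_i\prod_l p_{il}^{\alpha_l}\big)^{\kappa}$. Each user's shares are combined in a Cobb--Douglas product, although the axioms say nothing about how resources substitute for one another.

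\section{Application 1: Unequal Entitlements}

Suppose that user $i$ receives a share $p_i>0$ of one resource and is entitled to a share $q_i>0$. Treat the entitlement as a second resource, so that merging users adds their entitlements. Let
\[
R_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_i p_i^\alpha q_i^{1-\alpha}
\]
be the R\'enyi divergence \cite{Renyi}, defined by limits at $\alpha=1$ and $\alpha=\infty$.

\begin{corollary}\label{entitle}
(\textit{Fairness relative to entitlements.}) Let $f$ be a symmetric fairness measure with $m=2$ that satisfies Axioms~1 and 2. Suppose that $h$ is bounded on some nonempty open set, and that $|f|=1$ whenever $p=q$. Then $\log|f|$ is a real multiple of $R_\alpha(p\|q)$ or of $R_\alpha(q\|p)$, for some $\alpha\in[\frac12,\infty]$.
\end{corollary}

Neither additivity nor a data processing inequality is among the hypotheses.

\section{Application 2: Approximate Aggregation}

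An index used in practice may aggregate only approximately. For $\varepsilon\ge0$, say that $H$ has property $(B_\varepsilon)$ if, for every partition of every allocation $\bx$ into any number of nonempty groups $\bx^1,\dots,\bx^k$,
\begin{equation}
\min_j H(\bx^j)-\varepsilon\ \le\ H(\bx)-H\big(w(\bx^1),\dots,w(\bx^k)\big)\ \le\ \max_j H(\bx^j)+\varepsilon .
\label{approx}
\end{equation}

\begin{theorem}\label{stable}
(\textit{Stability.}) Let $f$ be a symmetric fairness measure on $m$ resources that satisfies Axiom~1. If $H$ has property $(B_\varepsilon)$, there is a unique standard $H^*$ such that
\[
|H(\bx)-H^*(\bx)|\le\varepsilon\quad\text{for all }\bx .
\]
The bound $\varepsilon$ cannot be lowered. If $h$ is bounded on some nonempty open set, then $H^*$ is regular.
\end{theorem}

The error does not grow with the number of users or resources. Here, unlike in Theorems~\ref{main} and \ref{all}, two groups are not enough. Let $E=\log N_0$ be the Shannon entropy, and let $H=E+\varepsilon\log(1+E)$ with $\varepsilon>0$. The chain rule for $E$ gives (\ref{approx}) for $k=2$, because the between-group entropy is then at most $\log2$. Standard functions are additive on direct products, so one at bounded distance from $H$ would have to equal $E$. But $H-E$ is unbounded.

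\section{An Alternative Axiom}

To account for efficiency, Section~VII of \cite{LKCS} drops homogeneity and uses four axioms, one of which is a splitting formula with a generator. The betweenness form of that one axiom is enough to separate efficiency from fairness.

\begin{enumerate}
\item[{\bf 2$'$)}] \textit{Axiom of Splitting.} For all $s,t\in G$ and all allocations with $w(\by^1)=w(\by^2)$, the ratio $F(s\by^1,t\by^2)/F(s,t)$ lies between $F(\by^1)$ and $F(\by^2)$, endpoints included.
\end{enumerate}

\begin{corollary}\label{split}
(\textit{Separation of efficiency.}) A positive symmetric function $F$ satisfies Axiom~2$'$ if and only if $\log F(\bx)=H(\bx)+K(w(\bx))$, where $K$ is logarithmic and $H$ is as in (i) or (ii) of Theorem~\ref{all}.
\end{corollary}

For one resource, suppose also that $F$ satisfies Axiom~3 and that its one-user values are bounded on some interval. Then $F$ is a measure (\ref{family}) times a power of the throughput $w(\bx)$.

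\section{Related Axiomatic Theories}

Since $\log N_\beta$ is a R\'enyi entropy, the closest results outside networking are characterizations of these entropies. R\'enyi \cite{Renyi} and Dar\'oczy \cite{Daroczy} assume additivity and a quasi-arithmetic mean. Jizba and Arimitsu \cite{JA} and Ili\'c and Stankovi\'c \cite{IS} use a many-group counterpart of (\ref{old}), with continuity and power weights, and determine the generator. Lazarev \cite{Lazarev} has recently classified entropies under generalized mean-value composition. Thus it was known that a grouping formula with prescribed weights admits only the power and logarithmic generators. What is new here is that the formula can be replaced by a two-group inequality.

Other theories avoid a generator by imposing a different structure. Leinster \cite[Theorem~7.4.3]{Leinster} characterizes the Hill numbers by symmetry, absence-invariance, continuity in positive probabilities, normalization, replication and modular-monotonicity. The last condition says that, with the group totals fixed, the whole is an increasing function of the values of the groups. Shorrocks \cite{Shorrocks} assumes a similar dependence for inequality indices. In our proof this dependence has to be derived. Bom and Bessa \cite{BB} need only two uniform refinements, but start from a continuous entropy of sum form. Additivity together with monotonicity under majorization leads to mixtures of R\'enyi entropies \cite{MPST}; by Theorem~\ref{main}, betweenness excludes proper mixtures. We know of no earlier characterization from (\ref{between}).

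Several tools are borrowed. The name of Axiom~2, and the idea of separating upper from lower level sets, come from the theory of betweenness preferences \cite{Dekel}. The limit in the proof of Theorem~\ref{stable} is that of Hyers \cite{Hyers}, followed by the usual tensor power trick. Once modular-monotonicity is available, Lemma~\ref{exact} follows Leinster's plan of reducing to a characterization of means. Its last step solves the fundamental equation of information, whose general solution is known \cite{MN,ESS}. We include a short argument by ring extensions, an approach that goes back to Jessen, Karpf and Thorup \cite{JKT}. The main new step is the passage from two groups to many, in Lemmas~\ref{shift}--\ref{discrete}.

\section{Concluding Remarks}

The power family does not depend on a choice of how to average. On positive allocations, any other homogeneous measure of constant sign that satisfies Axiom~3 has a concrete defect. For some split into two groups, its within-group factor is above the values of both groups or below both.

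Two questions remain. Symmetry is derived in Theorem~\ref{main} but assumed in Theorem~\ref{all}, and we do not know whether it is needed there. We also do not know whether, for continuous measures, it suffices to impose Axiom~2 when the two groups are equally fair.

\appendix

Theorem~\ref{main} is deduced from Theorem~\ref{all}, whose proof uses Theorem~\ref{stable} and Lemmas~\ref{exact} and \ref{regular}. Those three results do not depend on Theorems~\ref{main} and \ref{all}.

\subsection{Conventions and Quoted Results}

When $H$ is symmetric, we identify $\bx$ with the element $\sum_i[x_i]$ of the group ring $\Z[G]$, where $[s][t]=[st]$. Let $S\subset\Z[G]$ be the set of all allocations. Then $\bx+\by$ is the union of two populations, $\bx\by$ is their direct product, $[s]\bx$ is a rescaling, and $k\bx$ consists of $k$ copies of $\bx$. The total $w$ preserves sums and products. A number used as an element of $G$ denotes a constant bundle. Axiom~1 says that $H([s]\bx)=H(\bx)$, and Axiom~2 says that
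\begin{equation}
\min\{H(\bx),H(\by)\}\le H(\bx+\by)-h\big(w(\bx),w(\by)\big)\le\max\{H(\bx),H(\by)\}.
\label{B}
\end{equation}
We use four published results.
\begin{enumerate}
\item[(F1)] A logarithmic function on $G$ that is bounded above on a nonempty open set equals $\sum_l\alpha_l\log t_l$ \cite{Kuczma}.
\item[(F2)] Let $\mu_n:\R^n\to\R$, $n\ge1$, be continuous, symmetric and strictly increasing in each variable, with $\mu_n(a,\dots,a)=a$. Suppose that replacing each entry of a subtuple by the mean of that subtuple never changes the overall mean. Then $\mu_n(\ba)=g^{-1}(\frac1n\sum_i g(a_i))$ for a continuous, strictly monotone $g$. If the means also commute with translations, one can take $g(a)=a$ or $g(a)=e^{\lambda a}$ with $\lambda\ne0$ \cite{Kolmogorov,Nagumo}.
\item[(F3)] A surjection from a commutative $\Q$-algebra onto $\R^m$ whose kernel has square zero has a right inverse that is a ring homomorphism. This is Cohen's theorem on coefficient fields \cite[Theorem~28.3]{Matsumura}, applied to each factor after lifting the $m$ idempotents.
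\item[(F4)] Let $u:[0,1]\to\R$ satisfy $u(0)=u(1)=0$ and $u(s)+(1-s)u(\frac t{1-s})=u(t)+(1-t)u(\frac s{1-t})$ for $s,t\in[0,1)$ with $s+t\le1$. If $u$ is bounded on an interval, it is a multiple of $t\log t+(1-t)\log(1-t)$ \cite{Diderrich}; see also \cite{GM}.
\end{enumerate}

\subsection{Proof of Theorem \ref{main}}

Let $f$ satisfy Axioms~1--3. Axiom~2 for $(s,s)$ gives $H(s)=0$. For $(s,t)$, with the second user as the first group, it then gives $h(s,t)=h(t,s)$.

Let $H^+(\bx)$ and $H^-(\bx)$ be the largest and smallest values of $H$ over all orderings of $\bx$. Both are symmetric and homogeneous, and both equal $h$ on two users. A maximizing order of $\bx+\by$ induces orders of $\bx$ and $\by$, so $H^+$ satisfies the upper bound in (\ref{B}). Concatenating maximizing orders of $\bx$ and $\by$ gives the lower bound. In the same way $H^-$ satisfies (\ref{B}).

By Axiom~3, $h$ is nonconstant and bounded on a nonempty open set. Theorem~\ref{all} shows that $H^+$ and $H^-$ are regular standard functions. Take $L=\alpha\log$. In form (a), $\alpha\in\{0,1\}$ would make $h$ constant, and any other $\alpha$ gives $\kappa\beta\log N_\beta$ with $\beta=1-\alpha$. Form (b) is a multiple of $\log N_0$, and form (c) is a multiple of $\log N_{\infty}$ or $\log N_{-\infty}$. Hence each of $H^+$ and $H^-$ has the form $r\log N_\beta$ with $r\ne0$ and $\beta\ne1$.

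The function $h$ determines $(r,\beta)$. Indeed, $h(1,1)=r\log2$. Also $N_\beta(1,2)$ is a weighted power mean of order $\beta$ of the distinct numbers $3$ and $3/2$, so it increases strictly with $\beta$. Therefore $H^+=H^-=H$.

On $(0,\frac12]$, the function $N_\beta(\theta,1-\theta)$ is strictly increasing for $\beta<1$ and strictly decreasing for $\beta>1$. So Axiom~3 holds exactly for the sign in (\ref{family}). Conversely, each $r\log N_\beta$ is standard, so (\ref{family}) satisfies Axioms~1 and 2 by Theorem~\ref{all}. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{generators}}

Equation (\ref{old}) implies Axiom~2, so Theorem~\ref{main} applies. Since the weights are positive, both inequalities in (\ref{between}) are strict when the two groups have different values. For the groups $(2)$ and $(1,1)$, the values of $N_{\pm\infty}$ are $1$ and $2$. The ratio in (\ref{between}) is $1$ for $N_{-\infty}$ and $2$ for $N_\infty$. Hence $\beta$ is finite. With $q_j=w(\bx^j)/w(\bx)$, the last claim follows from $N_\beta(\bx)^\beta=\sum_j q_j^{1-\beta}N_\beta(\bx^j)^\beta$, and from the chain rule for entropy when $\beta=0$. \hfill$\blacksquare$

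\subsection{Proof of Theorem \ref{all}}

Standard functions satisfy (\ref{B}) by Lemma~\ref{exact} below. The functions in (ii) satisfy it because $n+n'$ lies between $2n$ and $2n'$. The statement about regularity is Lemma~\ref{regular}. It remains to prove necessity.

Let $H$ be symmetric and homogeneous and satisfy (\ref{B}). Then $H([s])=0$ and $H(([s]+[t])\bx)=h(s,t)+H(\bx)$. Consequently
\begin{equation}
H(A\bx)=H(A)+H(\bx)
\label{cascade}
\end{equation}
whenever $A$ is a product of two-user allocations. Put $c=h(1,1)$, and let $\Gamma$ be the subgroup of $\R$ generated by the values of $h$. Every element of $\Gamma$ equals $H(A)-H(A')$ for two such products with $w(A)=w(A')=1$.

We study the formal differences that carry $H$ across a given level. For $a\in\R$ and $W\in G$, let
\[
D(a,W)=\{\bx-\by:\ \bx,\by\in S,\ w(\bx)=w(\by)=W,\ H(\bx)>a\ge H(\by)\}\subset\Z[G].
\]
No such set contains $0$. Furthermore,
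\begin{align}
[s]\,D(a,W)&\subset D(a,sW),\label{D1}\\
D(a,W)+D(a,W')&\subset D\big(a+h(W,W'),\,W+W'\big),\label{D2}\\
D(a,W)&\subset D(a+c,\,2W).\label{D3}
\end{align}
The first inclusion is homogeneity, and the second follows from (\ref{B}). For the third, note that $H(2\bx)>a+c\ge H(2\by)$. So one of the pairs $(2\bx,\bx+\by)$ and $(\bx+\by,2\by)$ crosses the level $a+c$, and both pairs have difference $\bx-\by$.

Say that $P\in S$ has \emph{type} $(\ell,\omega)\in\Gamma\times G$ if
\[
P\cdot D(a,W)\subset D(a+\ell,\omega W)\quad\text{for all }a\text{ and }W.
\]
An element may have several types or none. We have three rules.
\begin{itemize}
\item By (\ref{D1}), $[s]$ has type $(0,s)$. By (\ref{D3}), the unit $1=[1]$ also has type $(c,2)$.
\item If $P,Q$ have types $(\ell,\omega),(\ell',\omega')$, then $PQ$ has type $(\ell+\ell',\omega\omega')$.
\item If $P,Q$ have types $(\ell,\omega),(\ell,\omega')$, then $P+Q$ has type $(\ell+h(\omega,\omega'),\omega+\omega')$, by (\ref{D2}).
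\end{itemize}
Let $\Delta$ be the set of pairs $(\ell-\ell',\omega/\omega')$ such that a single $P$ has both types $(\ell,\omega)$ and $(\ell',\omega')$. By the product rule, $\Delta$ is a subgroup of $\Gamma\times G$. Let $\Gamma_0$ be its projection to $\Gamma$. The first rule gives $c\in\Gamma_0$.

\begin{lemma}\label{shift}
Either $\Gamma_0$ is dense in $\R$, or $\Gamma_0=\Gamma$ and this group is cyclic.
\end{lemma}
\begin{IEEEproof}
We first show that $\Delta$ projects onto $G$. Fix $q\in G$, and put $X=[q]$ and $\eta=h(1,q)$. The ring elements $1$ and $2=1+1$ both have type $(c,2)$. Hence $1$ and $3=1+2$ both have type $(2c,4)$. It follows that $3+X$, $1+X$ and $1+3X$ all have type $(2c+\eta,4(1+q))$. Therefore
\[
U=(3+X)+X(1+X)\quad\text{and}\quad V=(1+X)+X(1+3X)
\]
both have type $(2c+2\eta,4(1+q)^2)$. Now use the identity
\[
U+XV=3(1+X)(1+X^2).
\]
The left side has type $(2c+3\eta,\,4(1+q)^3)$. The right side has type $(2c+\eta+h(1,q^2),\,4(1+q)(1+q^2))$. So the projection of $\Delta$ to $G$ contains $(1+q^2)/(1+q)^2$. These elements fill $[\frac12,1)^m$, which generates $G$.

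Suppose that $\Gamma_0$ is not dense, so that it is cyclic, possibly zero. Let $\Theta=\{\theta:(0,\theta)\in\Delta\}$. Sending $\ell$ to $\theta\Theta$ whenever $(\ell,\theta)\in\Delta$ defines a homomorphism from $\Gamma_0$ onto $G/\Theta$. Thus $G/\Theta$ is cyclic. It is also divisible, because $G$ is, and so it is trivial.

For every $\theta\in G$, some $P$ therefore has types $(\ell,\omega)$ and $(\ell,\theta\omega)$. By the sum rule, $P+P$ has types with first entries $\ell+h(1,\theta)$ and $\ell+c$. Hence $h(1,\theta)\in\Gamma_0$ for all $\theta$, which gives $\Gamma_0=\Gamma$.
\end{IEEEproof}

\begin{lemma}\label{compare}
Let $\gamma\in\Gamma_0$ be positive. If $w(\bx^j)=w(\by^j)$ and $H(\bx^j)\ge H(\by^j)+\gamma$ for $j=1,\dots,k$, then $H(\sum_j\bx^j)\ge H(\sum_j\by^j)$.
\end{lemma}
\begin{IEEEproof}
Call $e\in\Z[G]$ \emph{detected} if $Qe$ lies in some $D(a,W)$ for some $Q$ that has a type. Zero is not detected. Put $d_j=\bx^j-\by^j$. We claim that if $e$ is detected, then so is $e+d_j$.

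Let $Qe\in D(a,W)$, where $Q$ has type $(\ell,\omega)$. The interval $[H(\by^j),H(\bx^j))$ has length at least $\gamma$, so it contains a number $b$ with $a-b-\ell\in\gamma\Z$. Then $d_j\in D(b,w(\bx^j))$, and so $Qd_j\in D(b+\ell,\omega\,w(\bx^j))$. Since $a-b-\ell\in\Gamma_0$, some $P$ has two types whose first entries satisfy $a+\ell_1=b+\ell+\ell_2$. Apply the first type to $Qe$ and the second to $Qd_j$. This places $PQe$ and $PQd_j$ in sets $D(a+\ell_1,\cdot)$ of the same level. By (\ref{D2}), $PQ(e+d_j)$ lies in some set $D(\cdot,\cdot)$, which proves the claim.

If the lemma failed, $-\sum_jd_j$ would be detected with $Q=1$. Adding $d_1,\dots,d_k$ in turn would show that $0$ is detected.
\end{IEEEproof}

\begin{lemma}\label{many}
For every positive $\gamma\in\Gamma_0$, the function $H$ has property $(B_{2\gamma})$.
\end{lemma}
\begin{IEEEproof}
Let $\bx=\sum_j\bx^j$, $\bv=\sum_j[w(\bx^j)]$ and $a=\min_jH(\bx^j)$. Since $\gamma\Z\subset\Gamma$, there are products $A,A'$ of two-user allocations, each of total $1$, with $H(A)-H(A')\in(a-2\gamma,a-\gamma]$. By (\ref{cascade}), Lemma~\ref{compare} applies to the pairs $A'\bx^j$ and $A[w(\bx^j)]$. It gives $H(A')+H(\bx)\ge H(A)+H(\bv)$, so $H(\bx)-H(\bv)\ge a-2\gamma$.

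For the upper bound, let $b=\max_jH(\bx^j)$ and choose $H(A)-H(A')\in[b+\gamma,b+2\gamma)$. Then apply Lemma~\ref{compare} with the members of each pair exchanged.
\end{IEEEproof}

The next two lemmas deal with the case in which $\Gamma_0$ has no small positive elements.

\begin{lemma}\label{discrete}
If the two-user restriction $h$ of a standard function takes values in $\gamma\Z$ for some $\gamma>0$, then $h$ is constant.
\end{lemma}
\begin{IEEEproof}
Consider forms (a) and (c) first. If $L$ is continuous, then so is $h$, and we are done. Otherwise (F1) gives $t\in(0,1)^m$ with $L(t)>0$. Taking positive rational powers of $t$ shows that the values of $L$ on $(0,1)^m$ include a dense subset of $(0,\infty)$. We derive a contradiction from $1-s^2=(1-s)(1+s)$.

In form (c), choose $s\in(0,1)^m$ with $0<L(s)<\gamma/2$. Since $\max\{L(s),L(1-s)\}\in\gamma\Z$, we have $L(1-s)\in\gamma\Z$. Likewise $L(1-s^2)\in\gamma\Z$, and hence $L(1+s)\in\gamma\Z$. But then $\pm h(1,s)=L(s)-L(1+s)\notin\gamma\Z$.

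In form (a), put $M=e^L$ and $\tau=e^{\gamma/|\kappa|}>1$. Then $(M(a)+M(b))/M(a+b)\in\tau^{\Z}$ for all $a,b\in G$. Let $J=[1,\tau^{1/3}]$ and $Y=\{0,\tau^{-1},\tau^{-2},\dots\}$. Suppose that $s\in(0,1)^m$ and $\xi=M(s)\in J$. As $M$ is positive, $M(1-s^2)=\tau^i-\xi^2$ and $M(1-s)=\tau^j-\xi$ with $i,j\ge1$. Also $M(1+s)\in(1+\xi)\tau^\Z$. Hence
\begin{equation}
\frac{1-u\xi^2}{(1-v\xi)(1+\xi)}\in\tau^\Z\quad\text{for some }u,v\in Y.
\label{xi}
\end{equation}
The fraction is continuous and positive on the compact set $J\times Y\times Y$. So the set of $\xi\in J$ satisfying (\ref{xi}) is closed. It is dense, so it equals $J$. On the other hand, each of the countably many equations $1-u\xi^2=\tau^l(1-v\xi)(1+\xi)$ has at most two roots, because the coefficients of $\xi$ on its two sides differ. This would make $J$ countable.

In form (b), for all $a,b,z\in G$ we have
\[
(a_k+b_k)h(a,b)+(a_k+b_k+z_k)h(a+b,z)=(b_k+z_k)h(b,z)+(a_k+b_k+z_k)h(a,b+z).
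\]
Choose $z_k$ outside the rational span of $a_k$ and $b_k$. Since $h/\gamma$ is integer valued, the coefficients of $z_k$ on the two sides agree. What remains is
\[
(a_k+b_k)\,h(a,b)+a_k\,h(b,z)=0 .
\]
If $a_k/b_k$ is irrational, this forces $h(a,b)=0$. For arbitrary $a,b$, the ratio $b_k/z_k$ is irrational. So $h(b,z)=0$ by the case just treated, and again $h(a,b)=0$.
\end{IEEEproof}

\begin{lemma}\label{constant}
If $h$ is constant, then $H$ is as in (ii).
\end{lemma}
\begin{IEEEproof}
If $c=0$, induction on $n$ in (\ref{B}) gives $H=0$. Otherwise, replacing $H$ by $-H$ if necessary, assume that $c>0$. Let $D'(a)=\{\bx-\by:H(\bx)>a\ge H(\by)\}$, with no condition on totals. Since $h$ is constant, the proofs of (\ref{D2}) and (\ref{D3}) show that $D'(a+c)$ contains both $D'(a)+D'(a)$ and $D'(a)$. Hence $C(a)=\bigcup_{i\ge0}D'(a+ic)$ is closed under addition and does not contain $0$.

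Put $\psi(n)=H(n[1])$, so that $\psi(1)=0$ and $\psi(2n)=\psi(n)+c$. Let $\bx$ have $n$ users. If $H(\bx)>\psi(n)$, then the elements $\bx-n[x_i]$, $i=1,\dots,n$, all lie in $C(\psi(n))$. Their sum is $0$, which is impossible. If $H(\bx)<\psi(n)$, their negatives lie in $C(H(\bx))$, which is also impossible. So $H(\bx)=\psi(n)$.

Finally, suppose that $n<n'$ and $\psi(n)>\psi(n')=a$. Then $C(a)$ contains the negative integer $n-n'$. Choose integers $i,j\ge0$ with $jc\le a+ic<(j+1)c$. As $\psi(2^j)=jc$, the set $C(a)$ also contains the positive integer $2^{j+1}-2^j$. It then contains $0$, a contradiction. So $\psi$ is nondecreasing.
\end{IEEEproof}

We can now finish. By Lemma~\ref{constant}, we may assume that $h$ is not constant. Suppose that $\Gamma_0$ is not dense. Lemma~\ref{shift} gives $\Gamma_0=\Gamma=\gamma\Z$ with $\gamma>0$. By Lemma~\ref{many} and Theorem~\ref{stable}, $H$ is at bounded distance from a standard $H^*$. Both functions are additive on the powers of a two-user allocation, so they agree on two users. This contradicts Lemma~\ref{discrete}.

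Hence $\Gamma_0$ is dense. Letting $\gamma\to0$ in Lemma~\ref{many} gives $(B_0)$, and Lemma~\ref{exact} shows that $H$ is standard. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{entitle}}

Apply Theorem~\ref{all}. In case (ii), taking $p=q$ gives $H=0$. In case (i), we may take $L(s,t)=\alpha_1\log s+\alpha_2\log t$, and we evaluate $H$ at uniform $p=q$.

Form (a) requires $\alpha_1+\alpha_2=1$. After exchanging $p$ and $q$ if necessary, $\alpha_1\ge\frac12$, and $H=\kappa(\alpha_1-1)R_{\alpha_1}(p\|q)$. Forms (b) and (c) require $\alpha_1+\alpha_2=0$. They give multiples of $R_1$ and $R_\infty$ respectively, in one of the two directions. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{stable}}

We begin with the case $\varepsilon=0$.

\begin{lemma}\label{exact}
A symmetric homogeneous $H$ has property $(B_0)$ if and only if it is standard. Such a function satisfies $H(\bx\by)=H(\bx)+H(\by)$.
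\end{lemma}
\begin{IEEEproof}
Let $\bx=\sum_j\bx^j$, let $\bv$ be the vector of group totals, and put $q_j=w(\bx^j)/w(\bx)$. Forms (a), (b) and (c), the last with the plus sign, satisfy respectively
\[
e^{H(\bx)/\kappa}=\sum_je^{L(q_j)}e^{H(\bx^j)/\kappa},\quad
H(\bx)=H(\bv)+\sum_jq_{jk}H(\bx^j),\quad
H(\bx)=\max_j\big(L(q_j)+H(\bx^j)\big).
\]
Each identity implies $(B_0)$, which is preserved when $H$ is negated. For the converse, assume $(B_0)$.

\textit{Step 1: replacing a group.} Splitting $\bx\by$ into the groups $[y_i]\bx$ gives $H(\bx\by)=H(\bx)+H(\by)$. We claim that
\begin{equation}
w(\bx)=w(\by),\ \ H(\bx)\le H(\by)\quad\Longrightarrow\quad H(\bx+\bz)\le H(\by+\bz).
\label{replace}
\end{equation}
Split $(\bx+\bz)\by$ into the groups $[y_i]\bx$ and $[z_l]\by$. Each has value at most $H(\by)$, and their totals form a rescaling of $\by+\bz$. Thus $H(\bx+\bz)+H(\by)\le H(\by+\bz)+H(\by)$, as claimed.

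\textit{Step 2: an aggregation rule.} The differences of values of $H$ form a group $\Lambda$. If $\Lambda=\{0\}$, then $H=0$, which is standard. So assume that $\Lambda\ne\{0\}$.

Let $\bv\in G^n$ and $\ba\in\Lambda^n$. By additivity and homogeneity there are $\bz,\bx^1,\dots,\bx^n\in S$ with $w(\bz)=1$, $w(\bx^i)=v_i$ and $H(\bx^i)=a_i+H(\bz)$. Define
\[
\Phi_\bv(\ba)=H\Big(\sum_i\bx^i\Big)-H(\bz)\in\Lambda .
\]
For a second choice $\bz',\by^1,\dots,\by^n$, the allocations $\bz'\bx^i$ and $\bz\by^i$ have equal totals and equal values. So (\ref{replace}) shows that $\Phi_\bv$ is well defined. It also shows that $\Phi_\bv$ is nondecreasing.

The value $\Phi_\bv(\ba)$ is unchanged when $\bv$ is rescaled, or when $\bv$ and $\ba$ are permuted together. The definition and additivity give $\Phi_\bv(\mathbf 0)=H(\bv)$, $\Phi_\bv(\ba+s\one)=\Phi_\bv(\ba)+s$ for $s\in\Lambda$, and
\begin{equation}
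\Phi_{(\bv^1,\dots,\bv^k)}(\ba^1,\dots,\ba^k)=\Phi_{(w(\bv^1),\dots,w(\bv^k))}\big(\Phi_{\bv^1}(\ba^1),\dots,\Phi_{\bv^k}(\ba^k)\big).
\label{compose}
\end{equation}

Put $\mu(\ba)=\Phi_{\one_n}(\ba)-H(\one_n)$. This mean is symmetric and nondecreasing, fixes constant tuples, and commutes with translations. By (\ref{compose}), a subtuple may be replaced by any tuple of the same length and mean. Evaluating $\Phi_{(\bv,\bv)}(\ba,\bb)$ by (\ref{compose}) in two ways gives
\begin{equation}
\Phi_\bv\big(\mu(a_1,b_1),\dots,\mu(a_n,b_n)\big)=\mu\big(\Phi_\bv(\ba),\Phi_\bv(\bb)\big).
\label{bisym}
\end{equation}

\textit{Step 3: the mean.} Suppose that $\mu(0,\delta)=\delta$ for some $\delta>0$. For $0<\delta'<\delta$ we have $\mu(\delta-\delta',\delta)\ge\mu(0,\delta)$, and translation gives $\mu(0,\delta')=\delta'$. Also $\mu(\delta,2\delta)=2\delta$, so replacing subtuples gives
\begin{gather*}
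\mu(0,2\delta,2\delta)=\mu(0,\delta,2\delta)=\mu(\delta,\delta,2\delta)=2\delta,\\
\mu(0,2\delta)=\mu(0,0,2\delta,2\delta)=\mu(0,2\delta,2\delta,2\delta)=2\delta .
\end{gather*}
Hence $\mu(a,b)=\max\{a,b\}$ for all $a,b\in\Lambda$. The case $\mu(0,\delta)=0$ reduces to this one when $H$ is replaced by $-H$.

In the remaining case, $0<\mu(0,\delta)<\delta$ for all positive $\delta\in\Lambda$. Then $\Lambda$ has no least positive element, so it is dense. Each $\Phi_\bv$ is nondecreasing and commutes with translations, so it is 1-Lipschitz for the maximum norm. It therefore extends to $\R^n$, and all the identities above persist. The inequalities $0<\mu(0,\delta)<\delta$ persist too, since an equality at $\delta$ would pass to all smaller $\delta'>0$.

The extended mean is strictly increasing. To see this, suppose that $\mu(a,\mathbf u)=\mu(b,\mathbf u)$, where $\mathbf u$ has length $l\ge1$. Repeated replacement gives $\mu(a,\dots,a,\mathbf u)=\mu(b,\dots,b,\mathbf u)$, with $(2^j-1)l$ copies of $a$ or $b$. Call this value $\zeta_j$. Then $\zeta_{j+1}=\mu(a,\zeta_j)=\mu(b,\zeta_j)$. The sequence is monotone and bounded, and its limit satisfies $\zeta=\mu(a,\zeta)=\mu(b,\zeta)$. So $a=\zeta=b$. By (F2), $\mu$ is generated by $g(a)=e^{\lambda a}$ or by $g(a)=a$.

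\textit{Step 4: the weights.} In the exponential, arithmetic and maximum cases respectively, we claim that
\begin{equation}
e^{\lambda\Phi_\bv(\ba)}=\sum_i\sigma_i(\bv)e^{\lambda a_i},\qquad
\Phi_\bv(\ba)=H(\bv)+\sum_i\sigma_i(\bv)a_i,\qquad
e^{\Phi_\bv(\ba)}=\max_i\sigma_i(\bv)e^{a_i},
\label{three}
\end{equation}
with unique coefficients $\sigma_i(\bv)\ge0$, not all zero.

In the first two cases, (\ref{bisym}) is Jensen's equation for the continuous function $g\circ\Phi_\bv\circ g^{-1}$, where $g^{-1}$ acts on each coordinate. This function is therefore affine. Commutation with translations removes the constant term in the first case, and gives $\sum_i\sigma_i=1$ in the second.

In the third case, let $\bb^{i,s}$ have entry $0$ in place $i$ and $-s$ elsewhere. For large $s\in\Lambda$, the vector $\ba$ is the coordinatewise maximum of the vectors $a_i\one+\bb^{i,s}$. By (\ref{bisym}), $\Phi_\bv(\ba)=\max_i(a_i+\Phi_\bv(\bb^{i,s}))$. The claim follows, with $\sigma_i(\bv)$ the nonincreasing limit of $\exp\Phi_\bv(\bb^{i,s})$ as $s\to\infty$.

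By (\ref{compose}) and uniqueness, the coefficient of a user is the coefficient of its group times its coefficient within the group. Put $M(t)=\sigma_1(t,1-t)$ for $t\in(0,1)^m$. Separating user $i$ from the others gives $\sigma_i(\bv)=M(v_i/w(\bv))$ for $n\ge2$. Grouping the first two entries of $(st,s-st,1-s)$ gives $M(st)=M(s)M(t)$.

By symmetry, $M(\frac12)>0$. For each $t\in(0,1)^m$ and large $j$ we have $2^{-j}=ts$ with $s\in(0,1)^m$, so $M(t)>0$. Thus $\log M$ extends to a logarithmic function on $G$. Setting $\ba=\mathbf0$ in (\ref{three}) gives form (a) in the first case and form (c) in the third.

\textit{Step 5: the arithmetic case.} Here $\sum_iM(p_i)=1$. So $M\le1$ on $(0,1)^m$, and (F1) gives $M(t)=\prod_lt_l^{\alpha_l}$. Comparing $(s,t,1-s-t)$ with $(s+t,1-s-t)$ shows that $M$ is additive. Hence $M(t)=t_k$ for some $k$, and (\ref{three}) becomes the chain rule
\begin{equation}
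H(\bx)=H(\bv)+\sum_jq_{jk}H(\bx^j).
\label{chain}
\end{equation}
On $T=G\times\R$, define
\[
(a,u)+(b,v)=\big(a+b,\ u+v+(a_k+b_k)h(a,b)\big),\qquad (a,u)(b,v)=(ab,\ a_kv+b_ku).
\]
Addition is commutative and cancellative. It is associative by (\ref{chain}) for three users. Multiplication makes $T$ an abelian group, and it distributes over addition because $h$ is homogeneous. The ring of formal differences of $T$ is therefore a commutative $\Q$-algebra.

The first coordinate maps this ring onto $\R^m$. The kernel consists of the differences $(a,u)-(a,v)$, and the product of two such differences is zero. Every element lying over $a\in G$ has the form $(a,u)$. So the right inverse given by (F3) can be written on $G$ as $a\mapsto(a,-a_kL(a))$. Since it preserves products, $L$ is logarithmic. Since it preserves sums, $h(t,1-t)=t_kL(t)+(1-t_k)L(1-t)$. Thus $H$ agrees with form (b) on two users. Both functions obey (\ref{chain}), so they agree everywhere.
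\end{IEEEproof}

\begin{lemma}\label{regular}
If $H$ is standard and $h$ is bounded on a nonempty open set, then $H$ is regular.
\end{lemma}
\begin{IEEEproof}
By homogeneity, $h(t,1-t)$ is bounded for $t$ in an open box in $(0,1)^m$. In form (a) we have $L(t)\le h(t,1-t)/\kappa$, and in form (c) we have $L(t)\le|h(t,1-t)|$. So (F1) applies.

In form (b), write $L(t)=\sum_lL_l(t_l)$ with each $L_l$ logarithmic. Let $l\ne k$, and vary only $t_l$. Then $t_kL_l(t_l)+(1-t_k)L_l(1-t_l)$ is bounded on an interval. Using two different values of $t_k$ shows that $L_l$ is bounded there, so it is a multiple of $\log$.

Varying only $t_k$ shows that $u(s)=sL_k(s)+(1-s)L_k(1-s)$ is bounded on an interval. With $u(0)=u(1)=0$, this function satisfies the equation in (F4). Hence $L_k$ can be replaced by a multiple of $\log$ without changing $h$. By (\ref{chain}), this does not change $H$ either.
\end{IEEEproof}

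Now let $H$ have property $(B_\varepsilon)$, and write $\bx^{\otimes N}$ for the $N$th power of $\bx$ in $\Z[G]$. Splitting $\bx\by$ into the groups $[y_i]\bx$ gives $|H(\bx\by)-H(\bx)-H(\by)|\le\varepsilon$. So consecutive terms of the sequence $2^{-j}H(\bx^{\otimes2^j})$, $j\ge0$, differ by at most $2^{-j-1}\varepsilon$. Its limit $H^*(\bx)$ satisfies $|H^*-H|\le\varepsilon$. The function $H^*$ is symmetric and homogeneous, and $H^*(\bx\by)=H^*(\bx)+H^*(\by)$. Being within $\varepsilon$ of $H$, it has property $(B_{4\varepsilon})$.

Let $\bx=\sum_j\bx^j$ have group totals $\bv$. Split $\bx^{\otimes N}$ into the groups $\bx^{j_1}\cdots\bx^{j_N}$, whose totals form $\bv^{\otimes N}$. Then
\[
N\min_jH^*(\bx^j)-4\varepsilon\le N\big(H^*(\bx)-H^*(\bv)\big)\le N\max_jH^*(\bx^j)+4\varepsilon .
\]
Dividing by $N$ and letting $N\to\infty$ gives $(B_0)$. By Lemma~\ref{exact}, $H^*$ is standard. If $h$ is bounded on a nonempty open set, Lemma~\ref{regular} applies to $H^*$.

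Two additive functions at bounded distance are equal, which proves uniqueness. Finally, $\log N_0+\varepsilon$ has property $(B_\varepsilon)$ and takes the value $\varepsilon$ on one user, where every standard function vanishes. So the bound is optimal. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{split}}

In this proof $t\by$ denotes rescaling, as in Axiom~2$'$. That axiom evaluates $F(t\by,t\by)$ both as $F(t,t)F(\by)$ and as $F(1,1)F(t\by)$. It also gives $F(t,t)=F(1,1)F(t)$. Hence $F(t\by)=F(t)F(\by)$; this step is the one used in \cite{LKCS}.

So $K(t)=\log F(t)$ is logarithmic, and $H(\bx)=\log F(\bx)-K(w(\bx))$ is homogeneous. Taking $s=w(\bx^1)$, $t=w(\bx^2)$ and $\by^j=\bx^j/w(\bx^j)$ in Axiom~2$'$ gives (\ref{B}), and Theorem~\ref{all} applies.

Conversely, let $w(\by^1)=w(\by^2)=W$. Adding $K(W)$ to each term of (\ref{B}) for the groups $s\by^1$ and $t\by^2$ gives Axiom~2$'$. \hfill$\blacksquare$

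\end{document}
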